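# CONVEXIFICATION OF DEFINABLE LOWER-$C^{1,\alpha}$ FUNCTIONS: THE CRITICAL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar showed that a lower-$C^2$ function becomes locally convex when a quadratic is added to it. This paper determines what remains of that theorem when the functions being maximized have only $\alpha$-Hölder gradients, $0<\alpha<1$. Suppose their maximum $f$ on $\mathbb R^n$ is semialgebraic, or more generally definable in an o-minimal structure. Then for every positive $\beta<\tanh(\frac1n\operatorname{artanh}\alpha)$ there is a convex function $h$ of class $C^{1,\beta}$ such that $f+h$ is convex. For every $\beta$ above this threshold the conclusion fails for some semialgebraic $f$. The borderline value is left open.

## 1. INTRODUCTION

A function $f:\mathbb R^n\to\mathbb R$ is *lower-$C^1$* if near each point it can be written as

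$$f(x)=\max_{s\in S}F(x,s),\tag{1.1}$$

with $S$ compact and with $F$ and $\nabla_xF$ jointly continuous. It is *lower-$C^2$* if $\nabla_x^2F$ can be taken jointly continuous too. Between these classes lie the *lower-$C^{1,\alpha}$* functions of Daniilidis and Malick (2005), for which $\nabla_xF(\cdot,s)$ is $\alpha$-Hölder uniformly in $s$. Throughout, $0<\alpha<1$, and $C^{1,\beta}$ denotes the functions whose gradients are locally $\beta$-Hölder.

Where $f$ is differentiable, $\nabla f(x)=\nabla_xF(x,s)$ for any maximizing $s$. For a lower-$C^{1,\alpha}$ function, Taylor's formula therefore gives around each point an open ball $B$ on which $f$ is Lipschitzian and

$$(\nabla f(x')-\nabla f(x))\cdot(x'-x)\ge-K|x'-x|^{1+\alpha}\tag{1.2}$$

whenever the two gradients exist.

Rockafellar (1981, Theorem 6) identified the lower-$C^2$ functions as those which locally have the form

$$f=g-h,\qquad g\text{ and }h\text{ convex},\tag{1.3}$$

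with $h$ quadratic. All the nonsmoothness of $f$ is then carried by a convex function, and convex analysis applies to $f$ directly. The larger classes have been characterized by generalized monotonicity of the subdifferential (Spingarn 1981; Daniilidis and Malick 2005). They admit no general representation (1.3) with $h$ smooth, as is recalled at the end of this section.

The obstruction in that example is an infinite accumulation of kinks, which the functions met in computation seldom have. A standard way to exclude it is to assume that $f$ is *definable* in an o-minimal structure on the real field (van den Dries 1998). This covers semialgebraic and globally subanalytic functions, and those built from them with exponentials and logarithms. One might then expect (1.3) to hold with $h$ as smooth as the functions $F(\cdot,s)$.

We show that a smooth $h$ does exist, but that for $n\ge2$ some smoothness must be lost, and we find the amount. Define

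$$\beta_n(\alpha)=\tanh\Big(\frac1n\operatorname{artanh}\alpha\Big),\qquad\text{that is,}\qquad\Big(\frac{1+\beta_n}{1-\beta_n}\Big)^n=\frac{1+\alpha}{1-\alpha}.\tag{1.4}$$

*For $0<\beta<\beta_n(\alpha)$, every definable lower-$C^{1,\alpha}$ function on $\mathbb R^n$ has a global representation (1.3) with $h\in C^{1,\beta}$* (Theorem 4). *For $\beta>\beta_n(\alpha)$ this is false, even locally and for semialgebraic functions* (Theorem 5). For instance, $\beta_2(4/5)=1/2$. The threshold tends to Rockafellar's value $1$ as $\alpha\to1$, but for each $\alpha<1$ it tends to $0$ with increasing dimension. We do not decide the case $\beta=\beta_n(\alpha)$, and we do not assert that $g$ and $h$ are definable.

The nearest published results known to us are the following. Locally Lipschitzian definable functions are semismooth (Bolte, Daniilidis and Lewis 2009). Lipschitzian semialgebraic functions of one variable are differences of convex functions (see Kong and Lewis 2022, §5). Without definability, even a $C^1$ function on $\mathbb R^2$ that has a representation (1.3) need not have one with differentiable terms (Pavlica 2005).

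In §2 we construct convex $C^{1,\beta}$ functions whose Hessians dominate a fractional power of the Jacobian of any given bounded definable mapping. In §3, where (1.4) arises, we bound $-\nabla^2f$ by such a power. The main theorems are in §4.

Some background will be needed. A *family* always means a definable family, and $C$ denotes constants that may change from line to line.

**(F1)** (van den Dries 1998.) A definable set is a finite union of cells on which given definable functions are $C^2$. It is null if and only if it has empty interior. Definable choice holds, with parameters. In a family of functions of one variable, the number of intervals of monotonicity is bounded. Hence, for a uniformly bounded family of mappings $G$, the integrals of $|DG|$ over a fixed box are bounded. Here $DG$ is the Jacobian, which exists almost everywhere.

**(F2)** (Kurdyka and Parusiński 2006.) A family of subsets of $\mathbb R^n$ can be partitioned into finitely many families so that any two points $x,x'$ of a piece are joined within it by a path of length at most $C|x-x'|$.

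**(F3)** (The Yomdin–Gromov theorem, as in Pila and Wilkie 2006, Theorem 2.3.) A bounded definable set of dimension $n$ is the union of the images of finitely many definable $C^2$ mappings on $(0,1)^n$ with bounded first and second derivatives.

For a matrix $A$ put $[A]=(A^TA)^{1/2}$, so that $|[A]v|=|Av|$. The Löwner–Heinz inequality (Bhatia 1997, Chapter V) gives

$$|Av|\le|A'v|\text{ for all }v\quad\Longrightarrow\quad[A]^s\le[A']^s\text{ for }0<s\le1.\tag{1.5}$$

We write $\nabla^2g$ for a pointwise Hessian and $D^2g$ for a distributional one. For a matrix field $M$, the inequality $D^2g\ge M$ means that $\int g\,\partial_v^2\zeta\ge\int\zeta\,v\cdot Mv$ for all vectors $v$ and all test functions $\zeta\ge0$.

### Counterexample

*There is a lower-$C^{1,\alpha}$ function $f$ on $\mathbb R$ such that $f+h$ is not convex for any $h\in C^1$.*

Examples of this kind are known; compare Daniilidis and Malick (2005). Take adjacent intervals $[a_j,a_{j+1}]$ of summable lengths $l_j=j^{-1/\alpha}$. Let $F_j(x)=l_j^{\alpha-1}(x-a_j)(a_{j+1}-x)$ on the $j$th interval, continued affinely as a $C^1$ function. The derivatives $F_j'$ are $\alpha$-Hölder with constant $2$, and $F_j\to F_\infty=0$ locally in $C^1$. Thus $f=\max_{j\le\infty}F_j$ is lower-$C^{1,\alpha}$. Its derivative jumps by at least $1/j$ at $a_j$, whereas the derivative of a convex function has summable jumps on bounded intervals.

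## 2. CONVEX MAJORANTS FOR JACOBIANS

In this section all data may depend definably on parameters. If the hypotheses hold uniformly in the parameters, so do the conclusions. The first lemma adapts a device from the proof of (F3): a derivative is bounded on a whole fiber by following sections along which it is nearly largest.

**LEMMA 1.** *Let $W$ be an open definable set of pairs $(x,t)\in\mathbb R^m\times\mathbb R^l$ on which $t$ is bounded. Let $\Gamma$ be a bounded definable $C^1$ mapping on $W$, and let $Y$ be a definable matrix field on $W$ such that $Y$ and $YD_t\Gamma$ are bounded. Then there is a bounded definable mapping $\psi$ on $\mathbb R^m$ such that, for almost every $x$,*

$$|YD_x\Gamma(x,t)v|\le|D\psi(x)v|\quad\text{for all }v\text{ and all }t\text{ with }(x,t)\in W.\tag{2.1}$$

*Proof.* It suffices to treat one row $\xi(x,t)$ of $YD_x\Gamma$. For a definable section $t=\tau(x)$ of $W$, put $\psi_\tau(x)=(\tau(x),\Gamma(x,\tau(x)))$. This mapping is bounded, and the chain rule gives

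$$|\xi(x,\tau(x))\cdot v|\le C|D\psi_\tau(x)v|\quad\text{almost everywhere}.\tag{2.2}$$

The set $\Xi(x)=\{\xi(x,t)\mid(x,t)\in W\}$ is bounded for almost every $x$. Otherwise there would be a box, and a family of sections $\tau_R$ over it, with $|\xi(x,\tau_R(x))|>R$. By (2.2) the integrals of $|D\psi_{\tau_R}|$ would be unbounded, contrary to (F1).

If $\Xi(x)$ is bounded, choose in it a basis of its span whose volume exceeds half the supremum of such volumes. By Cramer's rule, every element of $\Xi(x)$ has coordinates of modulus at most $2$ in this basis. Definable choice therefore provides sections $\tau_1,\dots,\tau_m$ with

$$|\xi(x,t)\cdot v|\le2\sum_j|\xi(x,\tau_j(x))\cdot v|\quad\text{for all }t,v.$$

Take for $\psi$ a large multiple of $(\psi_{\tau_1},\dots,\psi_{\tau_m})$, extended by zero. □

**THEOREM 1.** *For each member $G$ of a uniformly bounded definable family of mappings on $\mathbb R^n$, there is a convex function $g$ with $D^2g\ge[DG]$, whose Lipschitz constant depends only on the family.*

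*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $x=(x',x_n)$ and $v=(v',v_n)$.

*Step 1: a single graph.* Let $\gamma$ belong to a uniformly Lipschitzian family of functions on $\mathbb R^{n-1}$. For $s>0$ put

$$\gamma_s(x')=\max_z\{\gamma(z)-|x'-z|^2/2s\}.$$

These functions again form a uniformly Lipschitzian family. Since $\gamma_s+|\cdot|^2/2s$ is convex, $D^2\gamma_s\ge\nabla^2\gamma_s\ge-[D\nabla\gamma_s]$. The induction hypothesis gives convex $C$-Lipschitzian functions $p_s$, vanishing at $0$, with $\gamma_s+p_s$ convex. A subsequential limit as $s\downarrow0$ is a convex $C$-Lipschitzian function $p$ with $\gamma+p$ convex.

Following a familiar construction (see Pokorný and Zajíček 2019, §3), put

$$m_\gamma(x)=\max\{x_n+p(x'),\ \gamma(x')+p(x')\}.$$

This function is convex and $C$-Lipschitzian, and for test functions $\zeta\ge0$,

$$\int m_\gamma\,\partial_v^2\zeta\ge\int\zeta(x',\gamma(x'))\,(v_n-\nabla\gamma(x')\cdot v')^2\,dx'.\tag{2.3}$$

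Indeed, if $\gamma$ and $p$ are smooth, the right side is the part of $\partial_v^2m_\gamma$ carried by the graph of $\gamma$, and the remaining part is nonnegative. The general case follows by mollifying $\gamma$ and $p$.

*Step 2: directions tangent to level sets.* Up to a null set, $\{DG\ne0\}$ is a finite union of open definable sets $U$ with the following properties, after a permutation of coordinates. The vertical fibers of $U$ are intervals, $G$ is $C^1$ on $U$, and for one component $G_j$ the entry $\partial_nG_j$ has the largest modulus in $DG$. Since convex majorants can be added, it is enough to treat one such $U$.

The mapping $x\mapsto(x',G_j(x))$ is a diffeomorphism of $U$ onto an open set $W$. Write its inverse as $x_n=\gamma(x',t)$, and put $\Gamma(x',t)=G(x',\gamma(x',t))$. Both $\nabla_{x'}\gamma$ and $\partial_t\Gamma$ are bounded. Let $\psi(x')$ be given by Lemma 1 with $Y=I$.

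Set $\Lambda=[DG]$ and $Tv'=(v',\nabla_{x'}\gamma\cdot v')$. Then

$$v\cdot\Lambda v\le2\,v'\cdot T^T\Lambda Tv'+C|\partial_nG_j|\,(v_n-\nabla_{x'}\gamma\cdot v')^2.\tag{2.4}$$

Almost everywhere in $U$,

$$|T^T\Lambda Tv'|\le C|DG\,Tv'|=C|D_{x'}\Gamma\,v'|\le C|D\psi\,v'|.$$

Hence $T^T\Lambda T\le C[D\psi]$ by (1.5). By induction, the first term in (2.4) is dominated by the Hessian of a convex $C$-Lipschitzian function of $x'$.

*Step 3: the transverse direction.* The integral over $U$ of $\zeta$ times the second term in (2.4) is

$$C\int dt\int_{W_t}\zeta(x',\gamma(x',t))\,(v_n-\nabla_{x'}\gamma\cdot v')^2\,dx',\qquad W_t=\{x'\mid(x',t)\in W\}.$$

By (F2), $W_t$ splits into boundedly many pieces on which $\gamma(\cdot,t)$ is $C$-Lipschitzian. Extend it from each nonempty piece by the definable formula $\inf_z\{\gamma(z,t)+C|x'-z|\}$, and apply Step 1.

The functions $p$ can be chosen measurably in $t$ by von Neumann's selection theorem, since the conditions on $(t,p)$ are Borel. Normalize the functions $m_\gamma$ to vanish at $0$, sum over the pieces, and integrate over the bounded range of $t$. The result is convex and $C$-Lipschitzian. By (2.3), a constant multiple of its Hessian dominates the second term in (2.4). □

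**THEOREM 2.** *If $G$ is a bounded definable mapping on $\mathbb R^n$ and $0<\beta<1$, there is a convex function $h\in C^{1,\beta}$ with $D^2h\ge[DG]^{1-\beta}$.*

*Proof.* Let $\Omega$ be an open definable set of full measure on which $G$ is $C^1$, and put $\Lambda=[DG]$. With $d>0$ as a parameter, apply Lemma 1 to

$$\Gamma(x,t)=G(x+dt),\qquad Y=(I+d^2DG\,DG^T)^{-1/2},$$

where $|t|<1$, $x+dt\in\Omega$, and $DG$ is evaluated at $x+dt$. Both $Y$ and $YD_t\Gamma$ have norm at most $1$. By (1.5) we obtain a uniformly bounded family $\psi_d$ such that, for almost every $x$,

$$\Lambda_d(y):=\Lambda(y)(I+d^2\Lambda(y)^2)^{-1/2}\le[D\psi_d(x)]\quad\text{for all }y\in\Omega\text{ with }|y-x|<d.$$

Apply Theorem 1 to $\psi_d$, and mollify the resulting function at radius $d$. This gives a smooth convex function $h_d$, normalized by $h_d(0)=0$, with

$$|\nabla h_d|\le C,\qquad|\nabla^2h_d|\le C/d,\qquad\nabla^2h_d\ge\Lambda_d\text{ on }\Omega.$$

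Let $h(x)=\frac12|x|^2+4\sum d^\beta h_d(x)$, the sum being over $d=1,\frac12,\frac14,\dots$. Since $\sum d^\beta\min\{1,s/d\}\le Cs^\beta$, we have $h\in C^{1,\beta}$. Finally,

$$1+4\sum d^\beta\lambda(1+d^2\lambda^2)^{-1/2}\ge\lambda^{1-\beta}\quad\text{for all }\lambda\ge0;$$

when $\lambda>1$, the term with $\frac12<d\lambda\le1$ suffices. Applying this to the eigenvalues of $\Lambda$ gives $D^2h\ge\Lambda^{1-\beta}$. □

## 3. A LOWER BOUND FOR THE HESSIAN

In this section $f$ is definable and Lipschitzian on an open ball $B$, and satisfies (1.2) there. Fix a rational $\beta$ with $0<\beta<\beta_n(\alpha)$, and put

$$H=\nabla^2f,\qquad\theta=\frac{1-\beta}2,\qquad q=\frac{1-\theta}\theta=\frac{1+\beta}{1-\beta}.$$

Then $q>1+\beta$, and $(1-\alpha)q^n<1+\alpha$ by (1.4). We can therefore fix a rational $\varepsilon>0$ with

$$4\varepsilon\le q-1-\beta,\qquad(1-\alpha)(\theta q^n+5\varepsilon)<\theta(1+\alpha).\tag{3.1}$$

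**THEOREM 3.** *Under these assumptions there are a bounded definable mapping $G$ on $B$ and a constant $C$ such that $H\ge-C[DG]^{1-\beta}$ almost everywhere in $B$.*

Call a bounded definable mapping $G$ *admissible* if its components include those of $x$ and of $\nabla f(x)$, the latter being set to $0$ where undefined. Write $\Lambda=[DG]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$. Then

$$|Hv|\le|\Lambda v|\quad\text{for all }v.\tag{3.2}$$

The plan is to parametrize the set where the desired bound fails. Inequality (1.2) will force that set to be thin. Its parameters must then vary rapidly, and appending them to $G$ enlarges $\Lambda$.

**LEMMA 2.** *There is a $\delta>0$, depending only on $n,\alpha,\beta$, with the following property. To any admissible $G$ one can append components to obtain an admissible $G'$ such that, for some $C$ and almost every $x\in B$, at least one of the following holds:*

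*(a) $H\ge-C\Lambda^{2\theta}$;*

*(b) for some index $i$ and some eigenvalue $-\mu\le-2$ of $H$, one has $\lambda_i\le\mu^{1/\delta}$ and $\lambda_i'\ge\mu^\delta\lambda_i$.*

*Here $\lambda_1'\ge\dots\ge\lambda_n'$ are the eigenvalues of $\Lambda'=[DG']$.*

*Proof of Theorem 3.* Start with $G=(x,\nabla f)$ and apply Lemma 2 repeatedly. Appending components does not decrease any $\lambda_i$, nor, by (1.5), the matrix $\Lambda^{2\theta}$. The eigenvalues of $H(x)$ stay fixed. Thus at a given point each of the at most $n^2$ pairs $(i,\mu)$ can occur in (b) at most $1+\delta^{-2}$ times. After more than $n^2(1+\delta^{-2})$ steps, (a) has occurred at almost every point. Take the last mapping and the largest constant. □

*Proof of Lemma 2.* We work in an open definable set of full measure on which $f$ and $G$ are $C^2$.

*Step 1: blocks.* Choose definably an orthonormal basis with $\Lambda e_i=\lambda_ie_i$. Let $\hat H$ be the matrix with entries $(\lambda_i\lambda_j)^{-\theta}e_i\cdot He_j$. By (3.2) and symmetry,

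$$|e_i\cdot He_j|\le\min\{\lambda_i,\lambda_j\}.$$

Divide $\{1,\dots,n\}$ into blocks by cutting between $i$ and $i+1$ whenever $\lambda_i>\lambda_{i+1}^q$. Since $\theta(q+1)=1$, we have $|\hat H_{ij}|\le1$ when $i$ and $j$ are in different blocks.

Call a block *bad* if the corresponding principal submatrix of $\hat H$ has an eigenvalue $-\kappa\le-1$. Where there is no bad block, (a) holds with $C=n+1$. Otherwise let $I=\{k+1,\dots,m\}$ be the first bad block, and put $N=\lambda_m$. Wherever $N$ is below a fixed constant, the entries of this and all later blocks are bounded, so (a) holds again. Only large $N$ need be considered.

There are finitely many possible $I$. We fix one and work on the definable set $Z$ where it occurs, which we may assume has dimension $n$. Put

$$\rho_i=\lambda_i^{-1}\ \ (i>k),\qquad\rho_i=\lambda_{k+1}^{-q}\ \ (i\le k),$$

$$\ell=\lambda_{k+1}^{1-\theta},\qquad L=N^{\theta q^n},\qquad r=N^{-\varepsilon}.$$

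Since $\lambda_{k+1}\le N^{q^{m-k-1}}$, we have, whether or not $k=0$,

$$N^{-q^{n-1}}\le\rho_1\le\dots\le\rho_n\le1,\qquad\rho_i\lambda_i\ge1,\qquad N^\theta\le\ell\le\rho_1^{\theta-1}\le L.\tag{3.3}$$

Choose definably a unit eigenvector $a$ of the bad block, with eigenvalue $-\kappa\le-1$, and extend it by zeros to $\mathbb R^n$. Let $E$ be the matrix with columns $\rho_i^\theta e_i$, and put $v=Ea$. Then

$$v\cdot Hv=-\kappa,\qquad|v|\le N^{-\theta},\qquad|Hv|\le|\Lambda v|\le\ell.\tag{3.4}$$

Expand $v$ in eigenvectors of $H$. Eigenvalues of modulus below $N^{2\theta}/4$ contribute at most $1/4$ to $-v\cdot Hv$, and so do those of modulus above $4\ell^2$. Some negative eigenvalue $-\mu$ must lie between. For large $N$ it satisfies

$$2\le N^\theta\le\mu\le N^{3q^n}.\tag{3.5}$$

*Step 2: parametrization.* Put $y_i=DG\,e_i/(\rho_i\lambda_i^2)$. Then $|y_i|\le1$ and $y_i\cdot DG\,w=e_i\cdot w/\rho_i$ for all $w$. Apply (F3) to the graph over $Z$ of the bounded definable mapping with components

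$$G,\qquad a,\qquad e_i,\qquad y_i,\qquad r,\qquad\rho_i^{\varepsilon/q^{n-1}}\qquad(1\le i\le n).$$

This covers $Z$ by finitely many charts $x=\varphi(u)$, $u\in(0,1)^n$, in which all these quantities have bounded first and second derivatives with respect to $u$. For each $x\in Z$, choose definably a chart and a preimage $u(x)$. Do this for every $I$, put $u(x)=0$ elsewhere, and define $G'=(G,u)$.

Fix a chart. The linear forms $\xi_i(X)=y_i\cdot D(G\circ\varphi)X$ have coefficients that are bounded, together with their first derivatives. Moreover,

$$D\varphi\,X=\sum_i\rho_i\,\xi_i(X)\,e_i,\qquad|\nabla_u\log\rho_i|\le C/r.\tag{3.6}$$

The inequality holds because $\rho_i^{\varepsilon/q^{n-1}}\ge r$ by (3.3).

Let $\sigma(u)$ be the smallest of the $n-k$ singular values of the matrix with rows $\xi_{k+1},\dots,\xi_n$. It is a Lipschitzian function of $u$. In Steps 3 and 4 we prove that

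$$\sigma(u)<r(u)\quad\text{wherever }N\text{ is sufficiently large}.\tag{3.7}$$

*Step 3: rotation of the frame.* Suppose that $\sigma(u_0)\ge r(u_0)$. The constants below do not depend on $u_0$. Since $\sigma$ and $r$ are Lipschitzian, the cube contains a ball $Q$ of radius $r(u_0)/C$ on which $\sigma\ge r(u_0)/2$ and $r$ is within a factor $2$ of $r(u_0)$. On $Q$, the quantities $r,N,L$ are thus comparable to their values at $u_0$.

The Moore–Penrose inverse provides $C^1$ vector fields $X_{k+1},\dots,X_n$ on $Q$ with

$$\xi_i(X_j)=\delta_{ij}\quad(i,j>k),\qquad|X_j|\le C/r.$$

Write $\omega_{ij}(X)=e_i\cdot\partial_Xe_j$, which is $O(|X|)$. For constant vectors $X,Y$, (3.6) gives

$$e_i\cdot\partial_X\partial_Y\varphi=\partial_X(\rho_i\xi_i(Y))+\sum_j\rho_j\,\xi_j(Y)\,\omega_{ij}(X).$$

The first term, and the terms with $j\le k$, are $O(\rho_i|X||Y|/r)$. The left side is symmetric in $X$ and $Y$; this is Cartan's first structure equation. Taking for $X,Y$ the values of $X_l,X_j$ at a point, we obtain

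$$\rho_j\omega_{ij}(X_l)-\rho_l\omega_{il}(X_j)=O(\rho_ir^{-3})\qquad(j,l>k).$$

Consequently

$$|\omega_{ij}(X_l)|\le Cr^{-3}\min\Big\{1,\frac{\rho_i+\rho_l}{\rho_j}\Big\}\le Cr^{-3}\Big(\frac{\rho_i+\rho_l}{\rho_j}\Big)^\theta.\tag{3.8}$$

This is true for $j\le k$ as well, since the minimum is then $1$.

Consider the vector field $V=\sum_{l\in I}a_l\rho_l^{\theta-1}X_l$. It satisfies $|V|\le C\ell/r\le CL/r$. The $(i,j)$ entry of $E^{-1}\partial_VE$ is

$$\theta\,\delta_{ij}\,\partial_V\log\rho_j+(\rho_j/\rho_i)^\theta\,\omega_{ij}(V).$$

The first term is $O(Lr^{-2})$ by (3.6). By (3.8), and because $\theta<1/2$, the second has modulus at most

$$Cr^{-3}\sum_{l\in I}\big(\rho_l^{\theta-1}+\rho_l^{2\theta-1}\rho_i^{-\theta}\big)\le Cr^{-3}\rho_1^{\theta-1}.$$

Hence, by (3.3),

$$|E^{-1}\partial_VE|\le CLr^{-3}.\tag{3.9}$$

*Step 4: a violation of (1.2).* By (3.6), the vector $w=D\varphi\,V$ equals $v+z$, where $z=\sum_{i\le k}\rho_i\xi_i(V)e_i$. By (3.2),

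$$|Hw|\le|D(G\circ\varphi)V|\le C\ell/r.$$

If $k=0$, then $z=0$. If $k\ge1$, then $|z|\le C\rho_1\ell/r$ and $\rho_1^\theta=1/\ell$, while (3.1) gives $\rho_1\ell^2=\lambda_{k+1}^{1+\beta-q}\le r^4$. In either case,

$$|E^{-1}z|=\ell|z|\le Cr^3.\tag{3.10}$$

For large $N$ it follows that

$$|w|\le CN^{-\theta},\qquad w\cdot Hw=-\kappa+z\cdot(Hv+Hw)\le-\kappa/2.\tag{3.11}$$

We also have

$$|E^THw|\le C\kappa/r.\tag{3.12}$$

Indeed, for $i\le k$ the $i$th component has modulus at most $|Hw|/\ell\le C/r$. For $i>k$ it equals $(\hat Ha)_i+\rho_i^\theta z\cdot He_i$. Here $(\hat Ha)_i=-\kappa a_i$ if $i\in I$, and $|(\hat Ha)_i|\le n$ if $i>m$. The remaining term has modulus at most $\lambda_i^{1-\theta}|z|\le\ell|z|$.

Follow the integral curve $u(t)$ of $V$ from the center of $Q$ for the time $T=r^5/L$, with $r$ and $L$ evaluated at $u_0$. It moves a distance $O(r^4)$, so it stays in $Q$ when $N$ is large. For $s,t\in[0,T]$, (3.9) and Gronwall's inequality give

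$$E(s)^{-1}E(t)=\mathrm{Id}+O(r^2).$$

Also $a(t)=a(s)+O(r^4)$. Together with (3.10), these estimates yield

$$|E(s)^{-1}(w(t)-w(s))|\le Cr^2.$$

By (3.11) and (3.12), for large $N$,

$$H(s)w(s)\cdot w(t)\le-\kappa(s)/2+C\kappa(s)r\le-1/4.$$

The curve $x(t)=\varphi(u(t))$ has velocity $w(t)$, and $\nabla f(x(s))$ has derivative $H(s)w(s)$. Integrating in both $s$ and $t$ gives

$$(\nabla f(x(T))-\nabla f(x(0)))\cdot(x(T)-x(0))\le-T^2/4.$$

On the other hand, $|x(T)-x(0)|\le CTN^{-\theta}$. Thus (1.2) implies $T^{1-\alpha}\le CN^{-\theta(1+\alpha)}$. Since $T=N^{-\theta q^n-5\varepsilon}$, this contradicts (3.1) for large $N$. So (3.7) holds.

*Step 5: growth of an eigenvalue.* At almost every $x\in Z$ we have $D\varphi(u(x))Du(x)=\mathrm{Id}$ and $\Lambda'^2=\Lambda^2+Du^TDu$. Take such a point with $N$ large, and put $R=r^{-1/(2n)}$. Suppose that $\lambda_i'\le R\lambda_i$ for every $i>k$.

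Let $U$ be spanned by orthonormal eigenvectors of $\Lambda'$ for $\lambda_{k+1}',\dots,\lambda_n'$. Let $\Pi$ be the orthogonal projection onto the span of $e_{k+1},\dots,e_n$. For $w\in U$ we have $|\Lambda w|\le|\Lambda'w|\le R\lambda_{k+1}|w|$. If $k\ge1$, then

$$|w-\Pi w|\le(R\lambda_{k+1}/\lambda_k)|w|\le RN^{1-q}|w|\le|w|/2.$$

So $|\Pi w|\ge|w|/2$, which is also true when $k=0$.

The mapping $\Lambda\Pi\Lambda'^{-1}$ from $U$ to the range of $\Pi$ therefore has determinant of modulus at least $(2R)^{-n}$. Its norm is at most $1$, so its inverse has norm at most $(2R)^n$. For every $b=(b_{k+1},\dots,b_n)$ there is accordingly a $w\in U$ with

$$\lambda_i\,e_i\cdot w=b_i\quad(i>k),\qquad|\Lambda'w|\le(2R)^n|b|.$$

By (3.6), the vector $X=Du\,w$ satisfies $\xi_i(X)=b_i$ for $i>k$, and $|X|\le(2R)^n|b|$. Hence $\sigma\ge2^{-n}r^{1/2}\ge r$, contrary to (3.7).

Some $i>k$ must therefore have $\lambda_i'>N^{\varepsilon/(2n)}\lambda_i$. For this index $\lambda_i\le N^{q^n}$. By (3.5), alternative (b) holds with $\delta=q^{-n}\min\{\theta,\varepsilon/(6n)\}$. □

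## 4. CONVEXIFICATION AND ITS LIMITS

**THEOREM 4.** *Let $f:\mathbb R^n\to\mathbb R$ be lower-$C^{1,\alpha}$ and definable in an o-minimal structure. For every $\beta$ with $0<\beta<\beta_n(\alpha)$ there are convex functions $g,h$ on $\mathbb R^n$ such that $f=g-h$ and $h\in C^{1,\beta}$.*

*Proof.* Increasing $\beta$, we may assume it rational. Let $B$ be a ball as in (1.2). Take $G$ from Theorem 3 and extend it by zero. Theorem 2 gives a convex function $h_B\in C^{1,\beta}$ with $D^2h_B\ge-\nabla^2f$ on $B$.

On a line segment in $B$, the function $f$ is $C^2$ apart from finitely many points, and its derivative is bounded and piecewise monotone. The jumps of this derivative are upward, since by (1.1) a differentiable function touches $f$ from below at every point. Fubini's theorem now gives $D^2f\ge\nabla^2f$. Therefore $f+h_B$ is convex on $B$.

Choose a smooth, locally finite partition of unity $\chi_j$ on $\mathbb R^n$, with compact supports in such balls $B_j$, and put $h_0=\sum\chi_jh_{B_j}$. Then $h_0\in C^{1,\beta}$, and $D^2h_0$ differs from $\sum\chi_jD^2h_{B_j}$ by a locally bounded matrix field. So there is a locally bounded function $c$ such that both $D^2h_0$ and $D^2(f+h_0)$ are at least $-c\,\mathrm{Id}$.

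If $\eta$ is smooth, convex and increases fast enough, the Hessian of $\eta(|x|^2)$ is at least $c\,\mathrm{Id}$. Take $h=h_0+\eta(|x|^2)$ and $g=f+h$. □

**COROLLARY.** *For a function $f:\mathbb R^n\to\mathbb R$ definable in a polynomially bounded o-minimal structure, for instance a semialgebraic function, the following are equivalent:*

*(a) $f$ is lower-$C^1$;*

*(b) near each point, $f$ has a representation (1.3) with $h\in C^{1,\beta}$ for some $\beta>0$.*

*Proof.* (a) ⇒ (b). On a small ball, let $\omega(s)$ be the least nonnegative number such that the left side of (1.2) is at least $-\omega(s)|x'-x|$ whenever $|x'-x|\le s$. This function is definable and bounded, and (1.1) shows that it tends to $0$ with $s$. By polynomial boundedness, $\omega(s)\le Ks^\alpha$ for some $\alpha\in(0,1)$ (van den Dries and Miller 1996). Thus (1.2) holds, and the first two paragraphs of the preceding proof apply.

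(b) ⇒ (a). Finite convex functions are lower-$C^1$ (Rockafellar 1981, §4), and subtracting a $C^1$ function preserves this property. □

The estimates in §3 are tight when there is a single block and $\lambda_i=\lambda_{i+1}^q$ for all $i$. This configuration can be realized on a cusp.

**THEOREM 5.** *If $\beta_n(\alpha)<\beta\le1$, there is a semialgebraic lower-$C^{1,\alpha}$ function $f$ on $\mathbb R^n$ such that no function $h\in C^{1,\beta}$, convex or not, makes $f+h$ convex near $0$.*

*Proof.* Increasing $\alpha$ slightly, we may assume it rational. For $n=1$, take $f(x)=-|x|^{1+\alpha}$ and compare second differences at $0$.

Let $n\ge2$. Choose rational numbers $b,\delta$ with $\beta_n(\alpha)<b<b+\delta<\beta$. In this proof put $\theta=(1-b)/2$ and $q=(1-\theta)/\theta$. Then

$$(1-\alpha)q^n>1+\alpha,\qquad q>2-2\theta.\tag{4.1}$$

*Step 1: a matrix.* Let $J$ be the tridiagonal $n\times n$ matrix with diagonal entries $a$ and adjacent entries $1$, where

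$$2\cos\frac\pi n<a<2\cos\frac\pi{n+1}.$$

The least eigenvalue of the corresponding matrix of order $m$ is $a-2\cos(\pi/(m+1))$. So $J$ has a negative eigenvalue, but is positive definite on each of the hyperplanes $z_1=0$ and $z_n=0$. Fix $c>0$ such that $J$ has an eigenvalue below $-2c$ and

$$z\cdot Jz\ge c|z|^2\quad\text{whenever }\min\{|z_1|,|z_n|\}\le c|z|.\tag{4.2}$$

*Step 2: a function on a cusp.* For $t=x_n>0$ put $\rho_i(t)=t^{q^{n-i}}$ and $\Delta(t)=\operatorname{diag}(\rho_i^\theta)$. Note that $(\rho_i\rho_{i+1})^\theta=\rho_{i+1}$. With $s=2-2\theta+\delta>1$, define $P=P_0+P_1$ by

$$P_0=\frac{a\,t^s}{s(s-1)},\qquad P_1=t^\delta\Big(\frac a2\sum_{i<n}\frac{x_i^2}{\rho_i^{2\theta}}+\sum_{i<n-1}\frac{x_ix_{i+1}}{\rho_{i+1}}+\frac{x_{n-1}}\delta\Big).$$

Consider the region where $|x_i|\le2\rho_i$ for all $i<n$. There each monomial of $P_1$ is $O(t^{\delta+q})$, and its derivatives in $x_1,\dots,x_{n-1}$ are $O(t^\delta)$. Each differentiation in $t$ contributes a factor $O(1/t)$. We claim that, uniformly on this region,

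$$t^{-\delta}\Delta\,\nabla^2P\,\Delta\to J\quad\text{as }t\downarrow0.\tag{4.3}$$

The entries with $i,j<n$ agree exactly. For $i<n-1$, the $(i,n)$ entry is $O((\rho_i/\rho_{n-1})^\theta)$, which tends to $0$. The $(n-1,n)$ entry tends to $1$, because $\partial_{n-1}P$ is $t^\delta/\delta$ plus monomials of size $o(t^\delta)$. The $(n,n)$ entry is $a+O(t^{q-2+2\theta})$. This proves (4.3).

Choose $\eta\in(0,1/2)$ and then $t_0>0$ small. We can arrange that $\rho_i((1+\eta)t)\le2\rho_i((1-\eta)t)$ and that, for $0<t\le t_0$,

$$|t^{-\delta}\Delta(t)\nabla^2P(x)\Delta(t)-J|\le c\tag{4.4}$$

throughout the box $|x_n-t|\le\eta t$, $|x_i|\le\rho_i((1+\eta)t)$ $(i<n)$. Let

$$S=\{x\mid0\le x_n\le t_0,\ |x_i|\le\rho_i(x_n)\text{ for }i<n\}.$$

Both $P$ and $\nabla P$ extend continuously to this compact set, with value zero at the origin.

*Step 3: extension from the cusp.* We show that, after decreasing $t_0$ if necessary,

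$$R(x,x'):=P(x')-P(x)-\nabla P(x)\cdot(x'-x)\ge-K|x'-x|^{1+\alpha}\quad\text{on }S\times S.\tag{4.5}$$

Write $t=x_n$, $t'=x_n'$ and $\tau=\max\{t,t'\}$. Suppose first that $|t'-t|>\eta t$. By strict convexity and homogeneity, $P_0$ contributes at least $\tau^s/C$ to $R$. The contribution of $P_1$ is $O(\tau^{\delta+q})$. Since $\delta+q>s$, we have $R\ge0$ when $t_0$ is small.

Suppose next that $|t'-t|\le\eta t$ with $t>0$, and put $z=\Delta(t)^{-1}(x'-x)$. By (4.4) and Taylor's formula,

$$R\ge\tfrac12t^\delta(z\cdot Jz-c|z|^2).$$

By (4.2) this is nonnegative unless both $|z_1|$ and $|z_n|$ exceed $c|z|$. In that case we use $|z_1|\le C\rho_1^{1-\theta}=Ct^{\theta q^n}$ and $|z_n|\le t^{-\theta}|x'-x|$ to obtain

$$-R\le C|z_1|^{1-\alpha}|z_n|^{1+\alpha}\le C\,t^{\theta((1-\alpha)q^n-(1+\alpha))}|x'-x|^{1+\alpha}.$$

The exponent of $t$ is positive by (4.1), so (4.5) follows. Now define

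$$f(x)=\max_{y\in S}\{P(y)+\nabla P(y)\cdot(x-y)-K|x-y|^{1+\alpha}\}.$$

This function is lower-$C^{1,\alpha}$ by its form, and semialgebraic because all exponents are rational. By (4.5) it equals $P$ on $S$.

*Step 4: the obstruction.* For small $t$, the box $|x_n-t|\le\eta t$, $|x_i|\le\rho_i(t)/2$ $(i<n)$ lies in $S$. Rescale a fixed bump function to obtain a smooth probability density $\zeta$ supported inside this box, with $\int|\partial_i\zeta|\le C/\rho_i$ for all $i$. Let $z$ be a unit eigenvector of $J$ with eigenvalue below $-2c$, and put $v=\Delta(t)z$. By (4.4),

$$\int f\,\partial_v^2\zeta\le-c\,t^\delta.$$

Let $h\in C^{1,\beta}$. Along each segment of the box parallel to the $i$th axis, $\partial_jh$ varies by $O(\rho_i^\beta)$ and $\partial_i\zeta$ has integral zero. Hence

$$\Big|\int h\,\partial_i\partial_j\zeta\Big|=\Big|\int\partial_jh\,\partial_i\zeta\Big|\le C\rho_i^{\beta-1}.$$

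The same holds with $i$ and $j$ exchanged. Taking the geometric mean of the two bounds gives

$$\Big|\int h\,\partial_v^2\zeta\Big|\le C\sum_{i,j}(\rho_i\rho_j)^{\theta+(\beta-1)/2}\le C\,t^{\beta-b}.$$

Since $\delta<\beta-b$, we have $\int(f+h)\,\partial_v^2\zeta<0$ for all small $t$. Therefore $f+h$ is not convex on any ball about $0$. □

## REFERENCES

Bhatia, R. 1997. *Matrix Analysis*. Springer. New York.

Bolte, J., A. Daniilidis and A. Lewis. 2009. Tame functions are semismooth. *Math. Programming* 117: 5–19.

Daniilidis, A. and J. Malick. 2005. Filling the gap between lower-$C^1$ and lower-$C^2$ functions. *J. Convex Analysis* 12: 315–329.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge Univ. Press.

van den Dries, L. and C. Miller. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84: 497–540.

Kong, S. and A.S. Lewis. 2022. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652.

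Kurdyka, K. and A. Parusiński. 2006. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Studies in Pure Math.* 43: 137–177.

Pavlica, D. 2005. A d.c. $C^1$ function need not be difference of convex $C^1$ functions. *Comment. Math. Univ. Carolin.* 46: 75–83.

Pila, J. and A.J. Wilkie. 2006. The rational points of a definable set. *Duke Math. J.* 133: 591–616.

Pokorný, D. and L. Zajíček. 2019. On sets in $\mathbb R^d$ with DC distance function. arXiv:1904.12223.

Rockafellar, R.T. 1981. Favorable classes of Lipschitz continuous functions in subgradient optimization. Working Paper WP-81-1. IIASA. Laxenburg.

Spingarn, J.E. 1981. Submonotone subdifferentials of Lipschitz functions. *Trans. Amer. Math. Soc.* 264: 77–89.
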